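# How Channel Growth and Downsampling Impact the Segmentation of Same-looking Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Rumberger et al. showed that a U-Net with $l$ downsampling steps of factor $f$ can tell apart at most $f^{dl}$ same-looking objects in a $d$-dimensional image. They proved that this limit is reached for single pixels, and observed that it is reached for discs. We determine when it is reached for entire objects of arbitrary connected shape.

For $d\ge2$, and channel counts that grow by a factor $\gamma$ per level, there is a sharp threshold: $\gamma_*=f^d$ for max pooling, and $\gamma_*=f^{d-1}$ for strided convolution. Below the threshold, there is a fixed shape for which the limit drops from $f^{dl}$ to $1$, for every $l$ and all real weights. At the threshold, given suitable object spacing, enough base channels and blocks of depth polynomial in the level, a single set of weights yields $f^{dl}$ exact segments for all shapes of diameter at most $f^l$. For max pooling, blocks of constant depth suffice if the weights may depend on the shape. The gap between the two thresholds arises because max pooling erases the phase of periodic patterns.

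## 1. Introduction

Metric learning segments instances by clustering pixel embeddings [1]. A shift equivariant network gives identical objects identical embeddings, and so merges them [2]. U-Nets [3] are equivariant only to multiples of their total stride $f^l$. From this, Rumberger et al. [4] derived that they distinguish at most $f^{dl}$ same-looking objects. Their proof of tightness concerns one representative pixel per object. Segmentation also requires the other pixels of an object to receive matching embeddings, and they leave open when a U-Net can achieve this (see the remark after their Corollary 2).

To our knowledge, this question has remained open. Universal approximation results for convolutional networks [5] do not restrict channel counts. Analyses of pooling address its invertibility [6] or its approximation by ReLU layers [7]. Replacing pooling by strided convolution has been studied empirically [8], and the two have the same equivariance period [4].

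In this paper, we prove that the worst-case capacity over connected shapes jumps from $1$ to $f^{dl}$ at an explicit rate of channel growth. This strengthens both halves of the theorem of [4]. Below that rate, which includes the standard U-Net, we replace its upper bound by $1$ on suitable shapes. From that rate on, we extend its tightness from single pixels to whole objects.

Several of our tools are classical. Labeling components by merging block boundaries, and bounding the traffic across those boundaries, come from parallel image processing [9, 10]. Encoding switches by connectedness goes back to Minsky and Papert [11]. Our test for max pooling is modeled on the index problem of one-way communication [12]. Sign-pattern counting is taken from VC theory [13], and products of annihilating shift polynomials appear in the study of low-complexity patterns [14].

## 2. Analysis of Downsampling Properties

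We first define the networks, and then analyze what their layers can transmit.

Fix $d,f\ge2$. Write $[n]=\{0,\dots,n-1\}$, $A=[f]^d$ and $(T_ah)(x)=h(x+a)$. Distances are in the maximum norm. Two points are *adjacent* if they differ by a standard unit vector $e_k$. Images are defined on all of $\mathbb Z^d$, so valid convolutions compute a crop of the outputs below.

**Definition 1 (U-Net Design).** A *design* consists of a kernel radius $r\ge1$, widths $C_j\ge1$ and depths $K_j\ge1$ for $j\ge0$, and two choices:

- downsampling by max pooling or by strided convolution;
- upsampling by nearest neighbor (*fixed*) or by transposed convolution (*learnt*).

All resampling has kernel size and stride $f$. A *level-$j$ block* consists of $K_j$ convolution+ReLU layers of radius $r$, with $C_j$ output channels each. A strided or transposed convolution into level $j$ also has $C_j$ output channels.

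For each $l$, the design yields a U-Net $U$ as follows. Set $X_0=I$. A level-$j$ block maps $X_j$ to $E_j$, and downsampling $E_j$ gives $X_{j+1}$. A level-$l$ block maps $E_l$ to $D_l$. For $j<l$, a level-$j$ block maps the concatenation of $E_j$ and the upsampled $D_{j+1}$ to $D_j$. The embedding $U(I)(x)$ is an affine function of $D_0(x)$, of any dimension.

With max pooling, these are the ReLU U-Nets of [4].

Give the level-$i$ site $y$ the position $f^iy$. A level-$i$ convolution links positions at most $rf^i$ apart. Resampling between levels $i$ and $i+1$ links positions less than $f^{i+1}$ apart. Hence a path in the computation graph that uses only blocks of levels below $j$ moves by at most

$$\rho_j=\sum_{i<j}2(rK_i+f)f^i .$$

For $j\ge1$ we have $\rho_j\ge2f^j$. If $K_j=e^{o(j)}$, then $\rho_j=f^je^{o(j)}$.

### 2.1. What Max Pooling Loses and Keeps

Let $\mathbb F$ be the smallest prime field with more than $f^d$ elements. On functions $\mathbb Z^d\to\mathbb F$, define the linear filters

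$$\Pi_j=\prod_{a\in A}\ \prod_{n=1}^{f^d}\ \sum_{k=0}^{n-1}T_{kf^ja}.$$

**Lemma 1 (Information after Max Pooling).**

*I. If $T_{f^{j+1}e_1}I=I$, then with max pooling and any weights, $I$ and $T_{f^je_1}I$ yield the same $X_{j+1}$.*

*II. Let $R=2f^{3d+1}$. For $h:\mathbb Z^d\to\mathbb F$, the unordered set of patches $\mathcal P(h)=\{(T_ah)|_{[-R,R]^d}:a\in A\}$ determines $(\Pi_0h)|_A$.*

*III. If $p$ has no prime factor $\le f^d$, then every $\Pi_j$ is injective on $p\mathbb Z^d$-periodic functions.*

**Proof part I.** The map $E_j$ is $fe_1$-periodic, and shifting $I$ by $f^je_1$ shifts it by $e_1$. This only permutes the values within each pooling window.

**Proof part II.** Write $g\equiv_t g'$ if $g$ and $g'$ agree on $[-t,t]^d$. Suppose $\mathcal P(h)=\mathcal P(h')$. Choose $\phi:A\to A$ with $T_bh'\equiv_RT_{\phi(b)}h$, and put $a=\phi(0)$. Then $h'\equiv_RT_ah$, so

$$T_aT_bh\equiv_{R-f}T_{\phi(b)}h\qquad(b\in A).$$

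By induction, $T_{ka}h\equiv_{R-kf}T_{\phi^k(0)}h$ for $0\le k\le f^d$. By the pigeonhole principle, $\phi^k(0)=\phi^{k+n}(0)$ for some $0\le k<k+n\le f^d$. Thus $T_{na}h\equiv_{R'}h$ with $R'=R-2f^{d+1}$, and

$$\sum_{k=0}^{n-1}T_{ka}(h'-h)\ \equiv_{R'}\ T_{na}h-h\ \equiv_{R'}\ 0 .$$

The operator on the left is a factor of $\Pi_0$. The other factors commute with it, and together they shift by less than $f^{3d+1}\le R'-f$. So $\Pi_0(h'-h)$ vanishes on $A$.

**Proof part III.** It suffices to treat one factor. Let $u$ be periodic with $\sum_{k<n}T_v^ku=0$, where $n\le f^d$. Then $T_v^nu=u=T_v^pu$. Since $\gcd(n,p)=1$, we get $T_vu=u$. Hence $nu=0$, and $u=0$. ∎

### 2.2. Real-valued Channels

A real activation can store arbitrarily many bits, but a shallow network cannot extract many of them.

**Lemma 2 (Counting Patterns).** *Consider a network with fixed weights, $P\ge1$ real inputs, $L$ layers and at most $M$ nonlinear units, each a ReLU or a maximum of $f^d$ values. Suppose it outputs $m\le M$ embeddings. Let $B$ be a closed Euclidean ball or its complement. If all $2^m$ patterns of membership in $B$ occur as the inputs vary, then*

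$$m\le P(L+1)\log_2(22f^{2d}M).$$

**Proof.** Take the sign of $t$ to be $\mathbf 1[t>0]$. Warren's bound, in the form stated in [13], says that $n\ge P$ polynomials of degree at most $\delta$ in $P$ variables have at most $2(2en\delta/P)^P$ sign vectors. For $\delta\le2$ this is at most $(22n)^P$, a bound that holds trivially when $1\le n<P$.

Fix the active branch of every unit in the first $k$ layers. The branches in layer $k+1$ are then decided by the signs of at most $f^{2d}M$ affine functions of the inputs. Once all branches are fixed, membership in $B$ is decided by $m$ quadratics. So there are at most $(22f^{2d}M)^{P(L+1)}$ patterns. ∎

## 3. Analysis of the Impact on Segmenting Same-looking Instances

**Definition 2 (Shapes and Instances).** A finite nonempty set $S\subset\mathbb Z^d$ is a *shape with spacing $p$* if its translates $S+pz$, $z\in\mathbb Z^d$, are exactly the connected components of their union. These translates are the *instances*, and their union is the *foreground*. The input image $I_{S,p}$ is the indicator of the foreground.

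All instances are same-looking in the sense of [4]. Note that $p\ge2$. As in [1], we extract segments by thresholding around a point in embedding space.

**Definition 3 (Capacity).** A *segment* is the set of foreground pixels whose embeddings lie in some closed Euclidean ball. It is *intact* if it is a nonempty union of instances. The *capacity* $\operatorname{cap}_l(S,p)$ is the largest number of pairwise disjoint intact segments of $I_{S,p}$, over all weights of the U-Net with $l$ downsampling steps.

As in [4], the weights may depend on the image. Shifts in $pf^l\mathbb Z^d$ fix the image and commute with $U$, so they preserve every segment. The instances form $f^{dl}$ orbits under these shifts. This gives the bound of [4]:

$$1\le\operatorname{cap}_l(S,p)\le f^{dl}.$$

The *anchor* of an instance is its lexicographically least pixel. The *label* $\lambda(x)\in[f^l]^d$ of a foreground pixel $x$ is the anchor of its instance modulo $f^l$. We define $\gamma_*$ and *regular* spacings as follows.

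| Downsampling | $\gamma_*$ | $p$ is regular if |
|---|---|---|
| max pooling | $f^d$ | it has no prime factor $\le f^d$ |
| strided convolution | $f^{d-1}$ | it is coprime to $f$ |

**Theorem 1 (Threshold for Channel Growth).** *The following hold for both fixed and learnt upsampling.*

*I. Suppose $C_j\le c\gamma^j$ for some $c$ and some $1\le\gamma<\gamma_*$, and $K_j=e^{o(j)}$. Then for every sufficiently large $p$ there is a shape $S$ with spacing $p$ and diameter at most $2p$ such that*

$$\operatorname{cap}_l(S,p)=1\quad\text{for all }l.$$

*II. There is a constant $c_0=c_0(d,f)$ with the following property. Suppose $C_j\ge c_0\gamma_*^j$ and $K_j\ge c_0(j+1)^4$. Then for every $l$ and every regular $p\le f^l$, one set of weights gives $U(I_{S,p})=\lambda$ on the foreground, for all shapes $S$ with spacing $p$ and diameter at most $f^l$. For all these shapes,*

$$\operatorname{cap}_l(S,p)=f^{dl}.$$

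*For max pooling, if the weights may depend on $S$, then $K_j\ge c_0$ suffices and the diameter is unrestricted.*

We prove Part I in Section 3.1 and Part II in Section 3.2.

### 3.1. Unavoidable Errors below the Threshold

The plan is to find a finite test that the first $j$ levels cannot pass, whatever help they receive from deeper levels. We then build the whole test into one object.

Fix $j\ge1$, and let $\rho=\rho_j$ and $\Omega=[-4\rho,4\rho]^d$. We call $x_2$ the *height* of $x$. A *gadget* is a set $G\subset\Omega$ in which every component meets exactly one of the bottom and top faces of $\Omega$. A pixel of $G$ has *color* $0$ if it is connected to the bottom, and color $1$ otherwise.

**Definition 4 (Tests).** A *test* is a family of gadgets with a set $Y\subset[\rho]^d$ contained in each of them. It can be *passed* if there are weights and a set $B$, a closed ball or its complement, with the following property. For each gadget $G$, some real feature map $\mu_G$ can be substituted for $D_j$ so that, on input $\mathbf 1_G$, the pixels of $Y$ embedded in $B$ are exactly those of color $1$.

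**Lemma 3 (From Tests to Shapes).** *Suppose some test cannot be passed. Then for every sufficiently large $p$ there is a shape $S$ with spacing $p$ and diameter at most $2p$ such that, for all $l$, all weights and all $z,k$, no ball contains all embeddings of one of $S+pz$ and $S+p(z+e_k)$ and none of the other. In particular, $\operatorname{cap}_l(S,p)=1$.*

**Proof.** Let $g=8\rho+1+f^j$, and start with the solid cubes $[g+1,p]^d+pz$. Between cubes $0$ and $e_k$ lies the gap $p<x_k\le p+g$.

For each axis $k$, each gadget $G$ and each $v\in[f^j]^d$, place in this gap a copy of $G$ with axes $2$ and $k$ exchanged, translated by a vector congruent to $v$ modulo $f^j$. Fill with foreground the two prisms that join the end faces of its box to the cubes. For large $p$, we can choose the projections of the boxes along axis $k$ to lie in $[g+2,p-1]^{d-1}$, at mutual distance at least $2$. Repeat all of this with period $p$.

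Different boxes, together with their prisms, are never adjacent. So each foreground pixel is connected to exactly one cube. The components are therefore the translates of one shape $S$, of diameter at most $2p$. We index them as we index their cubes.

Suppose a ball separates $S+pz$ from $S+p(z+e_k)$ as in the statement. We may assume $l\ge j$, because additional levels can be ignored by means of zero weights. Between these two cubes, every gadget occurs translated by an element of $f^j\mathbb Z^d$, and its colors tell the two instances apart.

The levels below $j$ commute with such translations. Also, the embeddings on $Y$ depend only on $D_j$ and on pixels within distance $\rho$ of $Y$, which lie in $\Omega$. So we can exchange axes $2$ and $k$ in the weights, and take for $\mu_G$ the correspondingly transformed map $D_j$. This passes the test, a contradiction.

An intact segment that contains an instance thus contains all its lattice neighbors, and so it is the whole foreground. ∎

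**Proof of Theorem 1, part I, for strided convolution.** Let $Y$ consist of the pixels of $[\rho]^d$ with height $0$ and all coordinates even. Then $|Y|\ge f^{(d-1)j}$. Through each of them draw a vertical line across $\Omega$, and delete either its top or its bottom pixel. The resulting gadgets realize all colorings of $Y$, and they agree within distance $\rho$ of $Y$.

The embeddings on $Y$ are thus a fixed function of the values of $\mu_G$ at positions in $[-\rho,2\rho]^d$. The number of these values is

$$P\le c\gamma^j(4\rho/f^j)^d=\gamma^je^{o(j)}.$$

The function is computed with $L=e^{o(j)}$ and $M=e^{O(j)}$. If the test could be passed, Lemma 2 would give $f^{(d-1)j}\le\gamma^je^{o(j)}$. This is false for large $j$, so Lemma 3 applies. ∎

**Proof of Theorem 1, part I, for max pooling.** We draw a memory that stores a number of bits proportional to its volume. The address to be read is encoded in phases that pooling erases.

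*Parameters.* Put $\eta=\gamma/f^d<1$, and fix an integer $\kappa\ge2$ with $f\eta^\kappa<1$. Fix $q=f^\alpha\ge10$ and $s=2\rho_{\alpha+1}+1$. For a large integer $i$, set

$$j=\kappa i,\qquad N=\rho_i,\qquad H=2(s+1)N+2 .$$

*Layout.* We draw in each $(x_1,x_2)$-plane of $\Omega$ whose other coordinates are all even, and leave the other planes empty. *Column* $n$ occupies $x_1=nq+u$, with *offsets* $u=0,\dots,8$. We use all columns that fit in $\Omega$. A column is *active* if $n\equiv0\pmod f$.

Each column has two vertical *rails* across $\Omega$. The rail at offset $0$ lacks its top pixel, and the rail at offset $8$ lacks its bottom pixel.

Starting at height $0$, stack $\lfloor\rho/H\rfloor$ *storeys* of height $H$. In each column and storey, with heights relative to the storey, draw:

- a vertical *read wire* at offset $4$ and heights $0,\dots,H-2$, whose *test pixel* is at height $(2s+1)N$;
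- for each $t\in[N]$, two vertical *stubs* at offsets $2$ and $6$ and heights $2st,\dots,2st+s$.

Call height $2st$ *switch row $t$*, and height $2st+s$ *data row $t$*. Let $Y$ be the set of test pixels of active columns that lie in $[\rho]^d$. Since $\rho/H\to\infty$, we have $N|Y|\ge c'\rho^d$ for a constant $c'>0$ independent of $i$.

*Data.* Let $\beta\in\{0,1\}^{Y\times[N]}$. In the column and storey of $x\in Y$, data row $t$ carries the bit $\beta(x,t)$. All other data rows carry $0$. For bit $0$, add pixels at offsets $1$ and $5$. For bit $1$, add pixels at offsets $3$ and $7$. In inactive columns, also add offset $3$ in every data row.

*Address.* Let $\tau\in[N]$. In switch row $\tau$, add offsets $3$ and $5$ in the columns $n\equiv0\pmod f$. In all other switch rows, add them in the columns $n\equiv1\pmod f$ instead. Call the resulting set $G_{\beta,\tau}$.

*Step 1: Colors.* In an inactive column, all stubs and read wires are connected to the rail at offset $0$ and not to the other rail.

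In an active column, each data row attaches one stub to a rail and the other stub to the read wire. That rail is at offset $0$ for bit $0$, and at offset $8$ for bit $1$. The stub attached to the rail also reaches the read wire exactly when $t=\tau$. So $G_{\beta,\tau}$ is a gadget, and $x\in Y$ has color $\beta(x,\tau)$.

*Step 2: The address is erased.* For any weights, we claim that $X_{\alpha+1}$ is independent of $\tau$ at positions in $[-3\rho,3\rho]^d$.

The value at such a position depends on a cube of pixels of radius $\rho_{\alpha+1}$. If this cube meets no switch row, its content is independent of $\tau$. Otherwise, by the choice of $s$, it meets exactly one switch height and no data height. For large $i$ it is also far from the side walls of $\Omega$. Its content is then the restriction of an $fqe_1$-periodic image. Changing $\tau$ either preserves that image or shifts it by $\pm qe_1$. Lemma 1(I) proves the claim.

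For $i>\alpha$ it follows that the values of $X_i$ at positions in $[-\rho,2\rho]^d$ form a vector $Z_\beta$ that does not depend on $\tau$.

*Step 3: Counting.* Suppose the test $(\{G_{\beta,\tau}\},Y)$ can be passed. All switch and data rows are farther than $N=\rho_i$ from $Y$. So the skip connections of levels below $i$ contribute only constants to the embeddings on $Y$. The skip connections of levels $i,\dots,j-1$ contribute functions of $Z_\beta$.

The embeddings on $Y$ are therefore a fixed function of $Z_\beta$ and $\mu_{\beta,\tau}$, where $\mu_{\beta,\tau}$ lists the values substituted for $D_j$ at positions in $[-\rho,2\rho]^d$. Run $N$ copies of this function in parallel, with a shared first argument. On the input

$$(Z_\beta,\mu_{\beta,0},\dots,\mu_{\beta,N-1}),$$

the pattern of membership in $B$ is $\beta$. Hence all $2^{N|Y|}$ patterns occur.

This network has $L=e^{o(i)}$, $M=e^{O(i)}$ and $P\le c(4\rho)^d(\eta^i+N\eta^j)$. As $N=f^ie^{o(i)}$, Lemma 2 gives

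$$c'\le e^{o(i)}\big(\eta^i+(f\eta^\kappa)^i\big).$$

The right side tends to $0$. So for large $i$ the test cannot be passed, and Lemma 3 applies. ∎

### 3.2. Reaching $f^{dl}$ Segments at the Threshold

A regular $p$ is coprime to $f$, so the instances $S+pz$ with $z\in[f^l]^d$ have distinct labels. If $U$ outputs $\lambda$, balls of radius $1/3$ around the labels give $f^{dl}$ disjoint intact segments. It remains to compute $\lambda$.

**Basic operations.** All stored numbers will be integers in a range $[0,W]$, where $W$ and the weights may depend on $l$. A large constant represents $\infty$. With $\sigma$ the ReLU and $\epsilon\in\{0,1\}$,

$$\mathbf 1[u\le v]=\sigma(v-u+1)-\sigma(v-u),\qquad \epsilon u=\sigma(u-W(1-\epsilon)).$$

So copying, adding, selecting and lexicographically comparing tuples of bounded length take $O(1)$ units and layers. The same holds for any table of bounded size. Reducing an integer of size at most $W'$ modulo a fixed number takes width $O(1)$ and depth $O(\log W')$, by binary long division.

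A convolution can apply any fully connected layer at every site. It can also gather the channels of neighboring sites, at the cost of a constant factor in width. All implied constants in this section depend only on $d$ and $f$.

**Lemma 4 (Lookups and Components).** *ReLU networks of width $O(n)$ and depth $O(\log^4(n+1))$ solve the following tasks, where keys and values are tuples of bounded length.*

*I. Given at most $n$ key–value pairs and $n$ query keys, return for each query the least value stored under its key, or $\infty$ if there is none.*

*II. Given a graph with at most $n$ vertices, a list of its at most $n$ edges, and a value at each vertex, return for each vertex the least value in its component.*

**Proof.** See the Supplementary Material. ∎

**Passing records down.** The *cell* of the level-$j$ site $y$ is $f^jy+[f^j]^d$. Its *children* are the level-$(j-1)$ sites $fy+a$, $a\in A$. Suppose each site holds one record for each child. With learnt upsampling, a transposed convolution delivers these records.

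With fixed upsampling, suppose in addition that each site holds a *tag*, and that adjacent sites have different tags. Every child $y$ receives the tag and all records of its parent. Then $y_k\bmod f$ is the number of $t\in\{1,\dots,f-1\}$ for which $y-te_k$ received the same tag as $y$. So the child can select its own record, and $y\bmod f$ can serve as its new tag.

We therefore need to supply tags only at level $l$. There we use the position of any anchor relative to $f^ly$, modulo $p$. This does not depend on the anchor chosen, and it differs between adjacent sites because $p\nmid f^l$.

**Proof of Theorem 1, part II, for max pooling.** Regard $I_0=I_{S,p}$ as $\mathbb F$-valued, and put $I_{j+1}=\Pi_jI_j$.

*Encoder.* We make each level-$j$ site $y$ hold the $f^{dj}$ numbers

$$h_b(y)=I_j(f^jy+b),\qquad b\in[f^j]^d.$$

This holds at level $0$. For each $b$, let the level-$j$ encoder block output a one-hot encoding of the patch $(T_yh_b)|_{[-R,R]^d}$. After max pooling, the site $y'$ holds the indicator vector of $\mathcal P(T_{fy'}h_b)$. By Lemma 1(II), a table of bounded size converts this into

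$$(\Pi_0h_b)(fy'+a)=I_{j+1}(f^{j+1}y'+f^ja+b),\qquad a\in A.$$

These are the numbers required at level $j+1$. The encoder has width $O(f^{dj})$ and depth $O(1)$ at level $j$.

*Level $l$.* Since $p\le f^l$, the cell of $y$ contains a full period. By Lemma 1(III), the stored array is an injective $\mathbb F$-linear function of the periodic image $T_{f^ly}I_0$.

Apply a left inverse, by forming integer sums and reducing them modulo $|\mathbb F|$. By periodicity, this gives the image on the $3^d$ cells around $y$. These cells contain every instance that meets the central one. Apply Lemma 4(II) to their foreground adjacency graph, with pixel positions as values. This gives the anchors, and hence the tag and all labels in the central cell. The width is $O(f^{dl})$, the depth is $O(l^4)$, and the weights do not depend on $S$.

If the weights may depend on $S$, there is a shorter route. At most $p^d\le f^{dl}$ arrays occur. Each determines $T_{f^ly}I_0$, and thus the tag and all labels in the cell, whatever the diameter of $S$. From one-hot encodings of the entries, one ReLU per possible array recognizes that array. One more layer outputs the labels and the tag. The depth is now $O(1)$.

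*Decoder.* Each site passes to each child the labels of that child's pixels. This takes width $O(f^{dj})$ and depth $O(1)$ at level $j$. ∎

**Proof of Theorem 1, part II, for strided convolution.** For a level-$j$ cell $Q$, let $\partial Q$ be the set of its pixels that are adjacent to its complement. For $j\ge1$, let $V(Q)\supseteq\partial Q$ be the union of the boundaries of its children's cells. Both sets have size $O(f^{(d-1)j})$.

For a foreground pixel $x\in Q$, let $m_Q(x)$ be the least pixel connected to $x$ within $Q$, in coordinates relative to the corner of $Q$. Put $m_Q=\infty$ on the background. The *summary* of $Q$ consists of $m_Q|_{\partial Q}$ and the relative position of the least foreground pixel of $Q$, or $\infty$ if there is none.

*Encoder.* At level $0$, the summary is a function of one pixel. At higher levels, the strided convolution copies the children's summaries to their parent.

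Form a graph on $V(Q)$ with two kinds of edges. First, join adjacent foreground pixels. Second, join each foreground vertex to the first vertex of the same child that has the same summary value, found by a lookup. This graph has $O(|V(Q)|)$ edges, and two foreground vertices are connected in it exactly when they are connected within $Q$.

The component in $Q$ of a vertex $x$ is a union of components within children. Each of these contains a vertex, since it either contains $x$ or is adjacent to another one. So Lemma 4(II), applied to the children's values plus their offsets in $Q$, gives $m_Q$ on $V(Q)$. We keep these values in $E_j$, and obtain the least foreground pixel as a minimum over the children.

*Level $l$.* Merge in the same way the summaries of the $3^d$ cells around $Q$. By the diameter bound, this gives the anchor, and hence the label, of every foreground pixel of $\partial Q$.

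If there is such a pixel, its anchor gives the tag. Otherwise the least foreground pixel of $Q$, which exists because $p\le f^l$, is itself an anchor and gives the tag.

*Decoder.* Inductively, the site $y$ holds the labels on $\partial Q$ and the corner $o=f^jy\bmod f^l$. At level $l$ we have $o=0$. The skip connection supplies $m_Q$ on $V(Q)$.

For each foreground pixel $x\in V(Q)$, look up the label of a pixel of $\partial Q$ with the same value of $m_Q$. If there is none, the component of $x$ in $Q$ avoids $\partial Q$. It is then an entire instance, and $\lambda(x)=o+m_Q(x)$. Pass to child $a$ its boundary labels and the corner $o+f^{j-1}a$.

At level $0$ we have $\partial Q=Q$, so every foreground pixel holds its label. Each level-$j$ block has width $O(f^{(d-1)j})$ and depth $O((j+1)^4)$. ∎

## 4. Practical Impact

### 4.1. Channel Doubling

The usual design has $f=2$ and doubles its channels at each level [3]. Setting $\gamma=2$ in Theorem 1 gives the following.

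**Corollary 1.** *Let $f=2$, $C_j=2^jC_0$ and $K_j=e^{o(j)}$. With max pooling and $d\ge2$, or with strided convolution and $d\ge3$, some shape with regular spacing has capacity $1$ for all $l$.*

*With strided convolution and $d=2$, if $C_0\ge c_0$ and $K_j\ge c_0(j+1)^4$, every shape with odd spacing has capacity $4^l$ for all sufficiently large $l$.*

The failure is not one of training. If the pull and push terms of the Euclidean discriminative loss [1] vanish, with margins $\delta_d>\delta_v$, then a ball of radius $\delta_v$ separates each instance from the others. By Lemma 3, this is impossible on any window that contains two lattice neighbors of our hard shape.

Definition 4 also allows $D_j$ to be arbitrary. So replacing the levels from $j$ on by any other computation, such as global attention, does not help.

### 4.2. Object Size and Spacing

Small objects need the growth rate $\gamma_*$ only up to their own scale. Suppose that upsampling is learnt, and that $p$ and the diameter are at most $f^k$, with $k\le l$. The levels above $k$ need only pass down the corner $f^jy\bmod f^l$, which takes $d$ channels and one constant channel. Level $k$ then takes the role of level $l$ in Section 3.2, and adds this corner to the relative anchors modulo $f^l$. Thus Part I does not conflict with the successful experiments on discs in [4].

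For max pooling, regularity cannot in general be weakened to coprimality with $f$. Take $f=3$, $p=2$, $S=\{0\}$ and fixed upsampling. Every pooling window covers a full period of $E_0$, so $X_1$ and $D_1$ are constant. The output is then $2$-periodic, and the capacity is $1$ at any width.

## 5. Discussion and Conclusion

Periodic shift equivariance bounds the number of same-looking objects that a U-Net can segment by $f^{dl}$ [4]. We have shown that reaching this number for every connected shape requires channel growth $f^d$ with max pooling and $f^{d-1}$ with strided convolution, and that these rates suffice. A strided network can compress a cell to a description of its boundary. A pooling network cannot, because connectivity inside the cell may depend on phases that it has erased.

These are worst-case statements about what networks can represent. The hard shapes are very large, the constants are not optimized, and the constructions use exact arithmetic and large weights. We make no claim that training finds them. Two questions remain open: whether blocks of constant depth suffice for strided convolution at its threshold, and exactly which spacings allow full capacity under max pooling.

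## Supplementary Material: Proof of Lemma 4

**Part I.** Batcher's network [15] sorts $n$ records in $O(\log^2n)$ rounds of disjoint compare-and-swap operations at fixed positions. By the basic operations of Section 3.2, each round takes ReLU width $O(n)$ and depth $O(1)$.

Give every query the value $\infty$, attach to every record its original position, and sort all records by key. Records with equal keys are now contiguous.

For $t=0,\dots,\lceil\log_2(2n)\rceil$, let each record take the minimum of its own value and the values of the records $2^t$ places away that have the same key. Any two records with the same key are linked through the binary expansion of their distance. So every record ends with the least value under its key. Finally, sort by original position. One lookup thus takes depth $O(\log^2(n+1))$.

**Part II.** We implement the algorithm of Hirschberg, Chandra and Sarwate [16]. Unused entries of the edge list are treated as loops. We maintain a partition of the vertices into connected classes, where $\pi(v)$ is the representative of the class of $v$. Initially $\pi(v)=v$. One round has three steps.

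1. Look up the representatives of both ends of every edge. With another lookup, set $\psi(u)$, for each representative $u$, to the least representative of another class adjacent to its own. Set $\psi(u)=u$ if there is none, or if $u$ is not a representative.
2. Adjacency is symmetric, so $\psi(\psi(u))\le u$. Hence all cycles of $\psi$ have length at most two. In each cycle of length two, let the smaller vertex point to itself.
3. Replace $\psi$ by $\psi\circ\psi$ a total of $\lceil\log_2n\rceil$ times. Then replace $\pi$ by $\psi\circ\pi$.

Classes stay connected, and every class that is not yet a whole component merges with at least one other. After $\lceil\log_2n\rceil$ rounds, the classes are therefore the components. A last lookup, with keys $\pi(v)$, returns the least value in each component.

In total we use $O(\log^2(n+1))$ lookups, each of width $O(n)$ and depth $O(\log^2(n+1))$. ∎
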